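# The price of the inner boundary path: sharp exponents for optimization with path-augmented constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimizer NOWPAC keeps its steps feasible by means of an inner boundary path: a step $d$ must leave a slack of $\varepsilon_b\|d\|^{2/(1+p)}$ in every constraint. This paper determines how many evaluations the best deterministic method obeying this rule needs on smooth regular problems. For an $\varepsilon$-critical point the answer is $\Theta(\varepsilon^{-2}+\varepsilon_b^{(1+p)/2}\varepsilon^{-(3+p)/2})$. For an $\varepsilon$-optimal point of a convex program it is $\varepsilon^{-1/2}+\varepsilon_b^{(1+p)/2}\varepsilon^{-(1+3p)/12}$, up to an arbitrarily small power of $\varepsilon$. The price of the path is thus an additive term of lower order, whereas the step rule of NOWPAC incurs a multiplicative one. The convex bound is attained by a nested accelerated method that retreats from the boundary on many length scales.

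## 1. Introduction

Many simulations and experiments may be run only at feasible designs, although their constraints are known only through earlier runs. An optimizer must then keep a distance from the boundary that grows with the length of its step. This paper determines what that caution costs.

We consider programs of the form
$$\min f(x)\quad\text{s.t.}\quad c_i(x)\le 0,\quad i=1,\dots,r,$$
with $x\in\mathbb R^n$, and write $c=\max_i c_i$. In their algorithm NOWPAC, Augustin and Marzouk [1] add an *inner boundary path* to the constraints. Up to model errors, a step $d$ from $x$ must satisfy
$$c(x+d)+\varepsilon_b\|d\|^\beta\le 0,\qquad \beta=\frac{2}{1+p}.\tag{1.1}$$
They analyze convergence for $0<p<1$ and large $\varepsilon_b$, implement $p=0$, and observe that an excessive $\varepsilon_b$ restricts the steps. They give no rate. We ask how many evaluations rule (1.1) itself makes necessary, however the steps are chosen.

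Without the rule, the optimal first-order complexities are $\varepsilon^{-2}$ for critical points [4] and $\varepsilon^{-1/2}$ for convex programs [13, 14, 18]. For $p=0$ and linearized constraints, the rule underlies the moving balls method [2] and related feasible methods [3, 8]. Their bounds have order $\varepsilon^{-2}$, or $\varepsilon^{-1}$ under convexity, and the assumed curvature bound multiplies the leading term. Barrier methods offer another route to safe evaluations [17]. We know of no earlier result on the optimal dependence on $\varepsilon_b$ or $p$.

We make three contributions, summarized below. First, we give methods for which the path adds only a lower-order term. Second, we prove matching lower bounds, with a gap of $\varepsilon^{-\eta}$ in the convex case, for any $\eta>0$. Third, we show that greedy steps, including those of NOWPAC and of moving balls, are much slower.

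| goal | greedy steps need order at least | best method |
|---|---|---|
| $\varepsilon$-critical point | $\varepsilon^{-1}(\varepsilon_b/\varepsilon)^{\frac{1+p}{1-p}}$ | $\varepsilon^{-2}+\varepsilon_b^{\frac{1+p}{2}}\varepsilon^{-\frac{3+p}{2}}$ |
| $\varepsilon$-optimal point, convex | $(\varepsilon_b/\varepsilon)^{\frac{1+p}{1-p}}$ | $\varepsilon^{-\frac12}+\varepsilon_b^{\frac{1+p}{2}}\varepsilon^{-\frac{1+3p}{12}}$ |

For a quadratic path, the convex bound $\varepsilon_b/\varepsilon$ is thus replaced by $\varepsilon^{-1/2}+\sqrt{\varepsilon_b}\,\varepsilon^{-1/12}$.

The convex result is the main one. By retreating into the interior, a method can make a move of length $D$ at a cost bounded by a multiple of $D^{2/3}$. We construct an accelerated method for which the sum of these powers grows more slowly than any prescribed power of $1/\varepsilon$. The exponent $2/3$ is the one found by Carmon et al. [5] for ball optimization oracles, and their work suggested both of our convex bounds.

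Section 2 sets up the framework and Section 3 presents the algorithms. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats greedy steps, and Section 7 concludes.

## 2. The framework of admissible methods

Throughout, $0\le p<1$ and $\varepsilon_b\ge1$. We write $X=\{c\le0\}$, $X_s=\{c\le -s\}$ and $f^*=\inf_X f$, and fix a constant $\kappa\ge10$.

**Assumption 2.1.**

(a) The gradients of $f$ and of all $c_i$ are 1-Lipschitz on $\mathbb R^n$ and have norm at most 1 on $X$.

(b) The initial point satisfies $c(x_0)\le-1/\kappa$ and $f(x_0)-f^*\le\kappa$.

(c) For each $x\in X$ there is a vector $v$ with $\|v\|\le\kappa$ and $\langle\nabla c_i(x),v\rangle=1$ for all $i$ with $c_i(x)\ge-1/\kappa$.

Part (a) fixes the units, so that $\varepsilon_b$ measures how conservative the path is. Part (c) holds for some $\kappa$ if $X$ is compact and the active gradients are everywhere linearly independent. For convex programs we also assume the following.

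**Assumption 2.2.** The functions $f$ and $c_i$ are convex, and $X\subseteq B(x_0,\kappa)$.

We measure criticality by
$$\chi(x)=-\min\{\langle\nabla f(x),d\rangle:\ c_i(x)+\langle\nabla c_i(x),d\rangle\le0\ \ \forall i,\ \ \|d\|\le1\}.$$
This is the measure of [1] with the constraints linearized and the offset removed, so that the goal does not depend on $\varepsilon_b$.

An *evaluation* returns the values and gradients of all functions at one point, that is, one set of exact linear models. A *method* chooses evaluation points $x_1,x_2,\dots$ deterministically from the earlier answers. It is *admissible* if each $x_k$ has a *parent* $x_j$, $j<k$, with
$$c(x_k)+\varepsilon_b\|x_k-x_j\|^\beta\le0.\tag{2.1}$$
Our algorithms also satisfy (2.1) with the constraints linearized at the parent, a condition that can be checked before evaluating. Our lower bounds use (2.1) only for one affine constraint, where the two versions agree.

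The rule is not peculiar to NOWPAC. It is forced on every method that must remain safe when the constraints are rougher than expected.

**Lemma 2.3.** *Suppose a method evaluates only feasible points whenever one constraint is perturbed by adding a function $\psi$ with $\psi(x_0)=0$ and $\|\nabla\psi(x)-\nabla\psi(y)\|\le8\varepsilon_b\|x-y\|^{\beta-1}$. Then it is admissible on the unperturbed problem.*

*Proof.* Let $D$ be the distance from $x_k$ to the nearest earlier point. If $D=0$, take $\psi=0$. Otherwise take
$$\psi(z)=\varepsilon_bD^\beta\varphi\big((z-x_k)/D\big),\qquad \varphi(z)=(1-\|z\|^2)_+^2 .$$
This perturbation is permitted, since $\nabla\varphi$ is 8-Lipschitz and bounded by 2. Both $\psi$ and $\nabla\psi$ vanish at the earlier points. Hence the method also evaluates $x_k$ when $c_i$ is replaced by $c_i+\psi$, and so $c_i(x_k)+\varepsilon_bD^\beta\le0$ for every $i$. ∎

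Let $T_{\rm crit}(\varepsilon)$ be the least $T$ such that, for all $n$ and $r$, some admissible method reaches $\chi(x_k)\le\varepsilon$ with $k\le T$ on every problem satisfying Assumption 2.1. Define $T_{\rm conv}(\varepsilon)$ likewise for the goal $f(x_k)-f^*\le\varepsilon$ under both assumptions.

In Sections 3–5, implied constants depend only on $\kappa$ and on the parameters $m$ and $\eta$ where these occur. The numbers $\varepsilon$ and $s$ are assumed small in terms of the same quantities.

## 3. The algorithms

### 3.1. Preliminaries

The convex algorithm has two building blocks. Here, and in its analysis, we translate so that $x_0=0$.

A *transfer at level $s$* leads from $x\in X_s$ to $y\in X_s$. With $D=\|y-x\|$, $0\le t\le D$ and $\tau(t)=\min\{t,D-t\}$, set
$$\gamma(t)=\Big(1-\frac{\tau(t)}{2\kappa}\Big)\Big(x+\frac tD(y-x)\Big),\qquad \sigma(t)=\frac s2+\frac{\tau(t)}{2\kappa^2}.$$
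The transfer evaluates the points $\gamma(t_i)$, where $t_0=0$ and
$$t_{i+1}=t_i+\tfrac14\min\big\{\sigma(t_i),\,(\sigma(t_i)/\varepsilon_b)^{1/\beta}\big\},$$
with the last increment shortened to end at $D$. Curves that bend into a domain in this way are classical; see [6].

Next, for an integer $q\ge2$, define the proximal points
$$J_j(a)=\operatorname*{arg\,min}_{z\in X_s}\ f(z)+\tfrac12q^{-2j}\|z-a\|^2,\qquad j\ge0.$$
We approximate $J_0(a)$ by the *moving balls step* of [2]. It maps $x\in X_s$ to the solution $x^+$ of
$$\begin{aligned}&\min_z\ \langle\nabla f(x)+x-a,\,z-x\rangle+\|z-x\|^2\\ &\ \text{s.t. } c_i(x)+\langle\nabla c_i(x),z-x\rangle+\tfrac12\|z-x\|^2\le-s\quad\forall i.\end{aligned}\tag{3.1}$$

### 3.2. Statement of the algorithms

The first algorithm takes short steps along the Topkis–Veinott direction [16], recently used for derivative-free optimization in [10]. It maintains a constant offset from the boundary, as in [15].

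**Algorithm 1 (critical points).** Set $s=\varepsilon/(16\kappa^2)$ and $\alpha=\min\{s,(s/\varepsilon_b)^{1/\beta}\}$. While $\chi(x_k)>\varepsilon$, choose $d_k$ in the unit ball to minimize
$$\max\Big\{\langle\nabla f(x_k),d\rangle,\ \max_i\big[c_i(x_k)+\langle\nabla c_i(x_k),d\rangle\big]\Big\},\tag{3.2}$$
and evaluate $x_{k+1}=x_k+\alpha d_k$.

The second algorithm nests $m$ restarted copies of the accelerated proximal point method [7, 11]. Given $s$ and $m$, put
$$q=\lceil(\kappa/s)^{1/m}\rceil,\qquad K=12q,\qquad E=\lceil C\log(1/s)\rceil,$$
where $C$ is sufficiently large in terms of $\kappa$ and $m$.

**Procedure SOLVE$(j,a,\bar y)$.**

- If $j=0$, take $E$ steps (3.1), starting at the most recently evaluated point. Reach each new iterate by a transfer at level $s$. Return the last iterate.
- If $j\ge1$, set $\xi=\bar y$, run $E$ epochs, and return $\xi$. An epoch sets $\xi_0=z_0=\xi$, computes
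$$\begin{aligned}y_k&=\tfrac{k-1}{k+1}\,\xi_{k-1}+\tfrac2{k+1}\,z_{k-1},\\ \xi_k&=\mathrm{SOLVE}\big(j-1,\ y_k+q^{-2}(a-y_k),\ y_k\big),\\ z_k&=z_{k-1}-\tfrac k4(y_k-\xi_k)\end{aligned}\tag{3.3}$$
for $k=1,\dots,K$, and then sets $\xi=\xi_K$.

**Algorithm 2 (convex programs).**

1. Compute $y=\mathrm{SOLVE}(m,0,0)$.
2. Find a vector $v$ as in Assumption 2.1(c) at $y$.
3. Transfer at level $s^2$ to $z=y+(s-\kappa^2s^2)v$.

The points $y_k$ and $z_k$ may be infeasible, but they are never evaluated. Each call of SOLVE returns the most recently evaluated point.

## 4. Upper bounds

We first treat Algorithm 1. For Algorithm 2 we then bound the cost of one transfer, the total movement, and the error after the final return to the boundary.

### 4.1. Critical points

**Theorem 4.1.** *Algorithm 1 is admissible, and*
$$T_{\rm crit}(\varepsilon)=O\big(\varepsilon^{-2}+\varepsilon_b^{(1+p)/2}\varepsilon^{-(3+p)/2}\big).$$

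*Proof.* Suppose $x_k\in X_s$, as is true for $k=0$, and $\chi(x_k)>\varepsilon$. Let $d'$ attain $\chi(x_k)$, and let $d''=-v/(2\kappa^2)$ with $v$ from Assumption 2.1(c). All linearized constraints are at most $-1/(2\kappa^2)$ at $d''$. Therefore (3.2) is at most $-2s$ at $(1-\varepsilon/4)d'+(\varepsilon/4)d''$, and hence at $d_k$.

At the step $\alpha d_k$, every linearized constraint is then at most $-(1-\alpha)s-2\alpha s=-s-\alpha s$. The linearization error is at most $\alpha^2/2\le\alpha s/2$. Thus $x_{k+1}\in X_s$, and (2.1) holds because $\varepsilon_b\alpha^\beta\le s$.

Likewise $f$ decreases by at least $\alpha s$. There are at most $\kappa/(\alpha s)$ steps, which is the stated bound. ∎

### 4.2. The cost of a transfer

**Lemma 4.2.** *A transfer at level $s$ over a distance $D$ is admissible. Its number of evaluations is*
$$O\Big(\log\frac1s+\varepsilon_b^{1/\beta}\int_0^D(s+t)^{-1/\beta}dt\Big),$$
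*and the integral is at most $\frac32s^{1/3-1/\beta}D^{2/3}$.*

*Proof.* Since $\tau\le\kappa$ and $c(0)\le-1/\kappa$, convexity gives $c(\gamma(t))\le-\sigma(t)$. The curve has speed at most 2. So the length $\ell$ of the step from $\gamma(t_i)$ satisfies $\ell\le\sigma(t_i)/2$ and $\varepsilon_b\ell^\beta\le\sigma(t_i)/2$. The constraints and their linearizations increase by at most $\ell$ along this step, which proves admissibility.

On $[t_i,t_{i+1}]$ we have $\sigma\le2\sigma(t_i)$. Every step but the last therefore contributes at least $1/8$ to
$$\int_0^D\big[\sigma^{-1}+(\varepsilon_b/\sigma)^{1/\beta}\big]\,dt .$$
The count follows from $\sigma\ge(s+\tau)/(2\kappa^2)$. Finally, $1/\beta>1/3$ gives $(s+t)^{-1/\beta}\le s^{1/3-1/\beta}t^{-1/3}$. ∎

### 4.3. Total movement

The *$\frac23$-length* of a polygon is the sum of the $\frac23$-th powers of its side lengths. Since $\|x-y\|^{2/3}$ is a metric, inserting vertices cannot decrease it. The *target* of a call SOLVE$(j,a,\bar y)$ is $J_j(a)$. Set
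$$\delta_j=\tfrac12s^2(2K^2)^{j-m},\qquad D_j=(m-j)(2\kappa+1),$$
$$V_0=2,\qquad V_j=4KE+4E(1+\ln K)V_{j-1}.$$
Note that $\delta_0=\Theta(s^4)$.

**Lemma 4.3.** *Let $\|a\|,\|\bar y\|\le D_j$ and $R=\|\bar y-J_j(a)\|+\delta_j$.*

*(i) SOLVE$(j,a,\bar y)$ returns a point of $X_s$ within $\delta_j$ of $J_j(a)$.*

*(ii) The polygon that starts at $\bar y$, visits the targets of all resulting level-0 calls in order, and returns to $\bar y$ has $\frac23$-length at most $V_jR^{2/3}$.*

*Proof.* We use induction on $j$. For $j=0$, part (i) follows from Lemma A.1 and the choice of $E$, and part (ii) is immediate.

Let $j\ge1$. Put $z^*=J_j(a)$ and $\nu=q^{-2(j-1)}-q^{-2j}$, and consider the Moreau envelope
$$\phi(y)=\min_{z\in X_s}\ \frac1\nu\Big[f(z)+\tfrac12q^{-2j}\|z-a\|^2\Big]+\tfrac12\|z-y\|^2 .$$
It is convex, has a 1-Lipschitz gradient, and is minimized at $z^*$. Completing squares, and using the strong convexity of the bracket, gives
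$$y-\nabla\phi(y)=J_{j-1}\big(y+q^{-2}(a-y)\big),\qquad \phi(y)-\phi(z^*)\ge\frac{\|y-z^*\|^2}{2q^2}.$$
So the target of the subcall in (3.3) lies at distance $g_k=\|\nabla\phi(y_k)\|$ from its starting point $y_k$.

We apply Lemma A.2 with $\delta=\delta_{j-1}$, so that $K^2\delta=\delta_j/2$. If $\rho_e$ is the distance of $\xi$ from $z^*$ after $e$ epochs, then $\rho_{e+1}\le(\rho_e+\delta_j/2)/4$. Hence
$$\rho_e\le4^{-e}\rho_0+\delta_j/6,\qquad \rho_e+\delta_j/2\le R.$$
In every epoch it follows that
$$\|y_k-z^*\|\le R,\qquad \sum_{k=1}^Kk^2g_k^2\le16R^2.$$
In particular $\|y_k\|\le\kappa+R\le D_{j-1}$. This bound uses only the accuracy of earlier subcalls, so the induction hypothesis applies to each subcall in turn. Since $\rho_0=O(1)$, we obtain $\rho_E\le\delta_j$, which is (i).

For (ii), Hölder's inequality gives, in each epoch,
$$\sum_{k=1}^K g_k^{2/3}\le\Big(\sum_{k=1}^Kk^2g_k^2\Big)^{1/3}\Big(\sum_{k=1}^K\frac1k\Big)^{2/3}\le3(1+\ln K)R^{2/3}.$$
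Also $K\delta_{j-1}^{2/3}\le R^{2/3}$. By induction, the closed polygons of the $KE$ subcalls have total $\frac23$-length at most $4E(1+\ln K)V_{j-1}R^{2/3}$. Going from $\bar y$ to $y_k$ and back adds at most $2(2R)^{2/3}\le4R^{2/3}$ per subcall. Summing proves (ii). ∎

### 4.4. Return to the boundary

The value $f_s=\min_{X_s}f$ may exceed $f^*$ by a quantity of order $s$. The last step of Algorithm 2 removes this first-order error. This allows all the other work to be done at slack of order $\sqrt\varepsilon$ instead of $\varepsilon$.

**Lemma 4.4.** *Let $y\in X_s$ satisfy $f(y)\le f_s+s^2$, and define $z$ as in Algorithm 2. Then $z\in X_{s^2}$ and $f(z)\le f^*+O(s^2)$.*

*Proof.* Put $t=s-\kappa^2s^2$ and $I=\{i:c_i(y)\ge-1/\kappa\}$. For $i\in I$,
$$c_i(z)\le-s+t+\tfrac12\kappa^2s^2\le-s^2 .$$
For $i\notin I$ we have $c_i(z)\le-1/\kappa+O(s)\le-s^2$.

By Slater's condition there are multipliers $\lambda_i\ge0$ such that
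$$\mathcal L=f+\sum_i\lambda_i(c_i+s)\ge f_s\quad\text{on }\mathbb R^n.$$
Let $\Lambda=\sum_i\lambda_i$. Evaluating $\mathcal L$ at $x_0$ gives $\Lambda\le2\kappa^2$. Evaluating it at a minimizer of $f$ on $X$ gives $f_s-s\Lambda\le f^*$.

At $y$ we have $f_s\le\mathcal L(y)\le f(y)\le f_s+s^2$. Thus $\sum_i\lambda_i|c_i(y)+s|\le s^2$, so that $\sum_{i\notin I}\lambda_i=O(s^2)$. Moreover $\|\nabla\mathcal L(y)\|^2\le2(1+\Lambda)s^2$, because $\nabla\mathcal L$ is $(1+\Lambda)$-Lipschitz. Together these give $\langle\nabla f(y),v\rangle=-\Lambda+O(s)$. Therefore
$$f(z)\le f(y)+t\langle\nabla f(y),v\rangle+O(s^2)\le f_s-s\Lambda+O(s^2)\le f^*+O(s^2).\qquad∎$$

**Theorem 4.5.** *Algorithm 2 is admissible, and for every $\eta>0$,*
$$T_{\rm conv}(\varepsilon)=O\Big(\varepsilon^{-\eta}\big[\varepsilon^{-1/2}+\varepsilon_b^{(1+p)/2}\varepsilon^{-(1+3p)/12}\big]\Big).$$

*Proof.* By Lemma 4.3(i), the point $y$ satisfies
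$$f(y)\le f_s+\tfrac12q^{-2m}\kappa^2+\delta_m\le f_s+s^2.$$
By Lemma 4.4, the output is $\varepsilon$-optimal when $s$ is a small constant multiple of $\sqrt\varepsilon$. All evaluations belong to transfers, so the method is admissible.

Write $L=\log(1/s)$. There are $(KE)^m=O(s^{-1}L^m)$ level-0 calls, with $E$ transfers each. The first call starts at $x_0$. Every later call starts within $\delta_0$ of the previous target. By Lemmas A.1 and 4.3(ii), the polygon of all moving balls iterates has $\frac23$-length
$$O\big(V_m+(KE)^m\delta_0^{2/3}\big)=O\big(s^{-1/m}L^{2m}\big).$$
By Lemma 4.2, these transfers use
$$O\big(s^{-1}L^{m+2}+\varepsilon_b^{1/\beta}s^{1/3-1/\beta-1/m}L^{2m}\big)$$
evaluations. The final transfer adds $O(\varepsilon_b^{1/\beta}L)$, since its integrand is at most $(s^2+t)^{-1}$. Now $1/3-1/\beta=-(1+3p)/6$, and any $m>1/(2\eta)$ gives the assertion. ∎

## 5. Lower bounds

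We write $x=(u,w)\in\mathbb R^{n-1}\times\mathbb R$, take $c_1(x)=-w$, and start at $x_0=(0,1)$. Our objectives reveal new information only in a thin layer along $w=0$, where admissible steps are short.

### 5.1. Checkpoints

**Lemma 5.1.** *Let $s\le1/3$. Suppose an admissible method evaluates $Q$ points with $w<2s$ and pairwise distances at least $2s$. Then it makes at least $Q\,s\,(\varepsilon_b/3s)^{1/\beta}$ evaluations.*

*Proof.* The open balls of radius $s$ around these points are disjoint and do not contain $x_0$. An evaluated point in such a ball has $w<3s$, so it lies within $(3s/\varepsilon_b)^{1/\beta}$ of its parent. The chain of parents from the center back to $x_0$ must leave the ball. It therefore has at least $s(\varepsilon_b/3s)^{1/\beta}$ members inside. ∎

Call a differentiable function $F(u_1,\dots,u_N,w)$ a *chain* if, at every point with $w\ge0$ and $u_k=\dots=u_N=0$, we have $\partial_jF=0$ for all $j>k$. Here $\partial_j=\partial/\partial u_j$. Such a point is a *$k$-th checkpoint* if also $\partial_kF\ne0$.

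For orthonormal $e_1,\dots,e_N\in\mathbb R^{n-1}$, put $u_j=\langle e_j,u\rangle$ and $f(x)=F(u_1,\dots,u_N,w)$. The constraints will not depend on the $e_j$. The next lemma is the standard resisting oracle argument [4, 13].

**Lemma 5.2.** *Let $F$ be a chain and $n\ge N+T+2$. For every admissible method there are $e_1,\dots,e_N$ with the following property. If one of $x_0,\dots,x_T$ has $u_N\neq0$, then these points include a $k$-th checkpoint for every $k\le N$.*

*Proof.* Suppose $e_1,\dots,e_{k-1}$ have been chosen. Answer the next evaluation as if $u_k=\dots=u_N=0$. If $\partial_kF\ne0$ there, first choose $e_k$ orthogonal to the earlier $e_j$ and to the $u$-components of all points so far, including the current one. By the chain property, each answer involves only vectors already chosen.

After $x_T$, choose any remaining vectors orthogonal to everything before them. All answers are then correct. A point with $u_N\ne0$ can occur only after each $e_k$ has been chosen at a $k$-th checkpoint. ∎

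### 5.2. Convex programs

We adapt the staggered affine pieces of Nemirovski's construction [9, 13], which also underlie the lower bound in [5]. Here they form a polyhedron whose unexplored facets are visible only from near the boundary.

**Theorem 5.3.** $T_{\rm conv}(\varepsilon)=\Omega\big(\varepsilon^{-1/2}+\varepsilon_b^{(1+p)/2}\varepsilon^{-(1+3p)/12}\big)$.

*Proof.* Let $N=\lfloor1/(40\sqrt\varepsilon)\rfloor$, $s=1/(4N)$ and $b_j=2s-4js^2$. Define
$$P=\{w+\sqrt s\,u_j\ge b_j,\ j=1,\dots,N\}\subset\mathbb R^{N+1},\qquad F=\tfrac14w+\tfrac18\operatorname{dist}(\cdot,P)^2 .$$
Add the constraint $c_2(x)=(\|x\|^2-4)/4$.

The unit vector with $w=0$ and all $u_j=N^{-1/2}$ lies in $P$. Hence $f^*=0$, and the distance to $P$ is at most 3 on $X$. Assumptions 2.1(a), (b) and 2.2 follow. For 2.1(c), take $v=(0,-1)$ or $v=2x/\|x\|^2$ if only $c_1$ or only $c_2$ is nearly active, and $v=((2+w)u/\|u\|^2,-1)$ if both are.

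Since $b_N=s$, a feasible point with $u_N=0$ satisfies
$$f\ge\frac w4+\frac{(s-w)_+^2}{8(1+s)}\ge\frac{s^2}{64}>\varepsilon.$$

We now locate the checkpoints. Projection onto $P$ replaces $u_j$ by $u_j+\sqrt s\,\lambda_j$ and $w$ by $w'=w+\sum_j\lambda_j$. The multipliers $\lambda_j\ge0$ satisfy
$$w'+\sqrt s\,u_j+s\lambda_j\ge b_j,\quad\text{with equality if }\lambda_j>0,$$
and $\partial_jF=-\sqrt s\,\lambda_j/4$.

Suppose $w\ge0$, $u_k=\dots=u_N=0$, and $\lambda_l>0$ for some $l\ge k$. Then $w'<b_l<2s$. Thus $w<2s$, and $\lambda_j<2s$ for all $j$. For $i<l$ this gives
$$\sqrt s\,u_i>b_i-b_l-2s^2\ge2(l-i)s^2.$$
Since $u_k=0$, we must have $l=k$. So $F$ is a chain, and every $k$-th checkpoint satisfies
$$w<2s,\qquad u_i>2(k-i)s^{3/2}\quad(i<k).$$

Comparing the coordinates $k,\dots,l-1$, a $k$-th and an $l$-th checkpoint with $l>k$ have squared distance at least
$$4s^3\sum_{i=1}^{l-k}i^2\ge\tfrac43s^3(l-k)^3 .$$
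This is at least $4s^2$ when $l-k\ge(3/s)^{1/3}$.

By Lemma 5.2, a successful method evaluates $N=\Omega(\varepsilon^{-1/2})$ checkpoints. Among them, $\Omega(Ns^{1/3})=\Omega(s^{-2/3})$ are pairwise at least $2s$ apart. Lemma 5.1 then forces $\Omega(\varepsilon_b^{1/\beta}s^{1/3-1/\beta})$ evaluations, and $s=\Theta(\sqrt\varepsilon)$. ∎

### 5.3. Critical points

The next instance is a chain in the spirit of [4], modified so that each new direction is disclosed only near the boundary.

**Theorem 5.4.** *Even with a single affine constraint,*
$$T_{\rm crit}(\varepsilon)=\Omega\big(\varepsilon^{-2}+\varepsilon_b^{(1+p)/2}\varepsilon^{-(3+p)/2}\big).$$

*Proof.* Let $Z=\{0\}\cup[2,\infty)$. Define $g$ by $g(0)=0$ and $g'(t)=-\min\{1,\operatorname{dist}(t,Z)\}$, so that $g\ge-1$. Fix a smooth cutoff $\zeta$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[3/4,\infty)$. Put
$$S_j=w^2+u_j^2+\sum_{i<j}(2-u_i)_+^2,\qquad H=-\sum_{j=1}^Nu_j\,\zeta(S_j).$$

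The supports of the summands are disjoint, since $S_j\le3/4$ forces $|u_j|<1$ and $u_i>1$ for $i<j$. Also $\nabla S_j$ is 2-Lipschitz with norm $2\sqrt{S_j}$. Hence $|H|$, $\|\nabla H\|$ and the Lipschitz constant of $\nabla H$ are bounded by an absolute constant $C_0\ge1$. Let $\theta=1/(4C_0)$ and
$$G=\sum_jg(u_j)+\theta H.$$

We claim that
$$0\le w\le\tfrac12\ \text{ and }\ u_N=0\quad\Longrightarrow\quad\|\nabla_uG\|\ge\theta.\tag{5.1}$$
If $\sum_jg'(u_j)^2\ge1/4$, then $\|\nabla_uG\|\ge1/2-1/4\ge\theta$. Otherwise $\sum_j\operatorname{dist}(u_j,Z)^2<1/4$. The first index $j$ with $|u_j|<1/2$ then has $S_j<1/2$. Thus $H=-u_j$ nearby, and $\partial_jG\le-\theta$. This proves (5.1).

Now let $N=\lfloor(\theta/5\varepsilon)^2\rfloor$ and $\varrho=N^{-1/2}$, and define
$$F=\tfrac12w+\tfrac14\varrho^2\,G(u_1/\varrho,\dots,u_N/\varrho,w/\varrho).$$
The bounds above give Assumption 2.1, with $v=(0,-1)$, as well as $\partial_wF\ge1/4$.

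Consider a feasible point with $u_N=0$. If $w\le\varrho/2$, then (5.1) gives $\chi\ge\varrho\theta/4>\varepsilon$. If $w>\varrho/2$, the step $(0,-\varrho/2)$ gives $\chi\ge\varrho/8>\varepsilon$.

Suppose $u_k=\dots=u_N=0$. We have $g'(0)=0$, and the summands of $H$ with $j>k$ vanish nearby, so $F$ is a chain. At a $k$-th checkpoint the $k$-th summand must be active. This requires $w<\varrho$ and $u_i>\varrho$ for all $i<k$.

The $N$ checkpoints supplied by Lemma 5.2 are therefore pairwise more than $\varrho$ apart. This gives the term $N=\Omega(\varepsilon^{-2})$. Lemma 5.1 with $s=\varrho/2$ gives the term $\Omega(\varepsilon_b^{1/\beta}\varepsilon^{-1-1/\beta})$. ∎

## 6. Greedy steps

Let $0<\mu_1\le1$. Call a step *$\mu_1$-greedy* if it satisfies (1.1) and decreases the linearized objective by at least $\mu_1$ times as much as any step satisfying (1.1) that is no longer than itself.

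On a linear program with exact models, the accepted steps of NOWPAC are $\mu_1$-greedy, by the sufficient decrease condition in [1, §3.1]. So are moving balls steps with curvature parameter $2\varepsilon_b$, for $p=0$ and $\mu_1=1$. Such steps spend the slack that later steps would need.

**Theorem 6.1.** *Let $w_0=(\mu_1/52)^2$, $\varepsilon\le\mu_1w_0/40$, $\theta=5\varepsilon$ and $U\ge1$. Consider*
$$\min\ \tfrac12(w-\theta u)\quad\text{s.t.}\quad0\le w\le1,\quad -U\le u\le U.$$
*Starting from $(0,w_0)$, at least*
$$\frac U4\Big(\frac{\mu_1\varepsilon_b}{40\,\varepsilon}\Big)^{\frac{1+p}{1-p}}$$
*$\mu_1$-greedy steps are needed to reach $|u|>U/2$.*

For $U=1$, all points with $|u|\le U/2$ have $f-f^*>\varepsilon$, and both assumptions hold with $\kappa=1/w_0$. For $U=1/\theta$, these points have $\chi>\varepsilon$, and Assumption 2.1 holds. This gives the middle column of the table in Section 1.

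*Proof.* Put $\ell_*=(8\theta/(\mu_1\varepsilon_b))^{1/(\beta-1)}$ and $w_*=\varepsilon_b\ell_*^\beta=8\theta\ell_*/\mu_1\le w_0$.

Consider a step of length $\ell$ from a point with $|u|\le U/2$ and height $w\le w_0$ to height $w'$. The downward step of length
$$t=\min\{\ell,\ w/2,\ (w/2\varepsilon_b)^{1/\beta}\}$$
satisfies (1.1). Greediness therefore gives $w-w'+\theta\ell\ge\mu_1t$.

Suppose $w'\ge w_*$, and let $h=\min\{\ell,w'\}$. From $\varepsilon_b\ell^\beta\le w'$ and $\theta\le\mu_1/8$ we obtain $\theta\ell\le\mu_1h/8$. Hence $w\ge7w'/8$ and $t\ge7h/16$, so that
$$w-w'\ge\mu_1h/4.$$
Thus the height never exceeds $w_0$, and once it is below $w_*$ it stays there.

Among the steps ending at height at least $w_*$, those with $\ell\le w'$ have total length at most $4w_0/\mu_1$. Each of the others divides the height by at least $1+\mu_1/4$ and has length at most $\sqrt{w'}$. Their total length is at most $9\sqrt{w_0}/\mu_1$. Together these steps cover at most $13\sqrt{w_0}/\mu_1=1/4$.

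All later steps are shorter than $\ell_*$, and they must cover a distance of at least $U/4$. ∎

## 7. Conclusions

For fixed $\varepsilon_b$ and any $p<1$, the inner boundary path leaves the optimal exponents $2$ and $1/2$ unchanged. The slower rates of Section 6 come from the choice of steps. For a quadratic path, $\varepsilon_b$ can grow to order $\varepsilon^{-1}$ for critical points, and to order $\varepsilon^{-5/6}$ for convex programs, before the optimal exponent changes.

The convex bounds differ by a factor $\varepsilon^{-\eta}$, which we have not removed. The lower bounds concern deterministic methods in high dimension. They include derivative-free methods whose sample points obey (2.1). The upper bounds assume exact gradients, and Algorithm 2 is not a descent method. Lemma 4.4 uses the equalities in Assumption 2.1(c), and we do not know whether the exponent $(1+3p)/12$ persists for many constraints under Slater's condition alone.

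## Appendix A. Auxiliary lemmas

Both lemmas are variants of known estimates, from [2] and from [12, 14] respectively. We prove them in the form used above.

**Lemma A.1.** *Let $\|a\|\le D_0$ and $x\in X_s$. The iterates of (3.1) remain in $X_s$, and each step contracts the distance to $J_0(a)$ by a factor $1-\Omega(1)$. Their polygon has $\frac23$-length $O(\|x-J_0(a)\|^{2/3})$.*

*Proof.* The constraint functions in (3.1) majorize the $c_i$, so $x^+\in X_s$. At $z=(1-\kappa^{-3})x$ they are at most $-\kappa^{-4}/2\le-s-\kappa^{-4}/4$, by convexity and $c(0)\le-1/\kappa$. The objective of (3.1) is $O(1)$ in absolute value on $X$. Hence (3.1) has multipliers with sum $\Lambda=O(1)$.

Put $\Phi=f+\frac12\|\cdot-a\|^2$, $J=J_0(a)$ and $M=2+\Lambda$. Add the constant $\Phi(x)$ to the objective of (3.1). Its Lagrangian is then a quadratic with Hessian $MI$, minimized at $x^+$ with value at least $\Phi(x^+)\ge\Phi(J)$.

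By convexity of the $c_i$ and strong convexity of $\Phi$, its value at $J$ is at most $\Phi(J)+\frac{M-1}2\|J-x\|^2$. Therefore
$$\|x^+-J\|^2\le(1-1/M)\|x-J\|^2.$$
The last assertion follows by summing a geometric series. ∎

**Lemma A.2.** *Let $\phi$ be convex with 1-Lipschitz gradient and $\phi(y)-\phi(z^*)\ge\|y-z^*\|^2/(2q^2)$ for all $y$. Let $\xi_0=z_0$, define $y_k$ and $z_k$ by (3.3), and suppose $\|\xi_k-y_k+\nabla\phi(y_k)\|\le\delta$ for $k\le K=12q$. Put $\rho=\|\xi_0-z^*\|$ and $W=\rho+K^2\delta$. Then*
$$\|y_k-z^*\|\le W,\qquad\sum_{k=1}^Kk^2\|\nabla\phi(y_k)\|^2\le16W^2,\qquad\|\xi_K-z^*\|\le W/4.$$

*Proof.* Assume $\phi(z^*)=0$, and put $A_k=k(k+1)/8$ and
$$W_k^2=2A_k\phi(\xi_k)+\|z_k-z^*\|^2+\frac1{16}\sum_{i\le k}i^2\|\nabla\phi(y_i)\|^2 .$$
Write $g=\nabla\phi(y_k)$. Convexity and the definition of $y_k$ give
$$A_k\phi(y_k)\le A_{k-1}\phi(\xi_{k-1})+\tfrac k4\langle g,z_{k-1}-z^*\rangle .$$

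Suppose first that step $k$ is exact, so that $\xi_k=y_k-g$. Then $\phi(\xi_k)\le\phi(y_k)-\frac12\|g\|^2$. Expanding $\|z_k-z^*\|^2$ yields
$$W_k^2\le W_{k-1}^2-(A_k-k^2/8)\|g\|^2\le W_{k-1}^2.$$

An inexact step moves $\xi_k$ by at most $\delta$ and $z_k$ by at most $k\delta/4$. The function $\sqrt{2\phi}$ is 1-Lipschitz, since $\|\nabla\phi\|^2\le2\phi$. The triangle inequality thus gives $W_k\le W_{k-1}+k\delta$. Hence $W_k\le\rho+k^2\delta$, which proves the second assertion.

The third assertion follows from
$$\|\xi_K-z^*\|^2\le2q^2\phi(\xi_K)\le q^2W^2/A_K\le W^2/18.$$

For the first, $y_k$ is a convex combination of $\xi_{k-1}$ and $z_{k-1}$. The map $y\mapsto y-\nabla\phi(y)$ is nonexpansive and fixes $z^*$. Induction then gives $\|y_k-z^*\|\le\rho+(k-1)^2\delta$ and $\|\xi_k-z^*\|\le\rho+k^2\delta$. ∎
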